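\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Poi}{Poi}
\numberwithin{equation}{section}

\title{Unequal communities in sparse random hypergraphs:\\ Weak reconstruction and its limits near the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sparse $q$-uniform hypergraph stochastic block model, $q\ge2$, when the communities have the same expected degree but different sizes. The goal is to be more accurate than the rule that puts every vertex in the largest community. For equal sizes, Stephan and Zhu beat this rule by a margin of order $\eps$ at distance $\eps$ above the Kesten--Stigum threshold. They left unequal sizes open.

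Assume that the parameters are known and that the normalized second eigenvalue satisfies $0<|\lambda|<1$. We show that one non-backtracking eigenvector yields two labelings, one of which wins by $\exp(-C\Lambda)$, where
\[
\Lambda=\eps^{-1/2}\,|\lambda|^{-\log^*(1/\eps)}.
\]
The winner can be identified when the community sizes have distinct subset sums. In some other models, no estimator succeeds with probability above $1/2$. Our main result is a matching lower bound. For every $q$, in a family of mildly unbalanced two-community models and for small $\eps$, no estimator of any running time wins by more than $\exp(-c\Lambda)$. Both the stretched exponential and the iterated logarithm are therefore unavoidable.
\end{abstract}

\section{Introduction}

In a stochastic block model with bounded degrees, only part of the hidden partition can be recovered. Decelle et al.\ \cite{DKMZ} measured success against the rule that places all vertices in the largest community. They predicted that efficient algorithms beat this rule above the Kesten--Stigum threshold. For communities of equal size, this was established for graphs in \cite{Mas,MNS18,BLM,AS}. The hypergraph threshold was predicted in \cite{ACKZ} and reached for two symmetric communities in \cite{PZ}. Its information-theoretic tightness is studied in \cite{GPo,GPa,Gu}.

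Stephan and Zhu \cite{SZ} analyzed the non-backtracking operator of the hypergraph stochastic block model (HSBM) for a general probability tensor. Their spectral results allow arbitrary community sizes. Their reconstruction result \cite[Theorem 3]{SZ} needs equal sizes, and gives a margin of order $\eps$ at distance $\eps$ above the threshold. They ask for a reconstruction guarantee with general sizes. The corresponding theorem for non-uniform hypergraphs \cite[Theorem 3]{FSZ} also assumes equal sizes.

The difficulty is that a weakly correlated estimator is no longer enough. Moving a vertex out of the largest community pays only when the evidence outweighs the prior. For this reason, earlier results on unbalanced graphs use other criteria. Abbe and Sandon \cite{AS} ask for a set that contains different fractions of two communities. Caltagirone, Lelarge and Miolane \cite{CLM} reweight the errors by community size. When expected degrees differ, the original criterion can be unattainable; see \cite{Abbe}.

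We keep the original criterion and determine how much of \cite[Theorem 3]{SZ} survives. The threshold survives, up to a choice between two candidates. The linear margin does not, even for a slight imbalance. In a family of two-community models, the best possible margin is
\[
\exp\Big(-\Theta\big(\eps^{-1/2}|\lambda|^{-\log^*(1/\eps)}\big)\Big).
\]
This is smaller than every power of $\eps$. It is also much larger than $\exp(-c/\eps)$, the value suggested by a Gaussian approximation of the log-likelihood ratio. To our knowledge, these results are new already for graphs.

\subsection{Hypergraph stochastic block model}

Fix $q\ge2$ and a probability vector $\pi$ with rational entries $\pi_1\ge\dots\ge\pi_r>0$. For a tuple $\underline j$ of types, write $\pi_{\underline j}=\prod_a\pi_{j_a}$. Fix a symmetric \emph{kernel} $W:[r]^q\to[0,\infty)$.

\begin{definition}[HSBM]
Let $d>0$. Draw $\sigma:[n]\to[r]$ uniformly among the maps with exactly $\pi_in$ vertices of each type $i$. Given $\sigma$, each $q$-set $e$ is independently a hyperedge of $G$ with probability $dW(\sigma(e))/\binom n{q-1}$.
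\end{definition}

We let $n\to\infty$ along the values for which all $\pi_in$ are integers, with the other parameters fixed. Put $M_{ij}=\sum_{\underline k\in[r]^{q-2}}W(i,j,\underline k)\pi_j\pi_{\underline k}$. This matrix is self-adjoint on $\ell^2(\pi)$, and $dM$ is the signal matrix of \cite{SZ}. The following assumption holds throughout.

\begin{assumption}\label{ass}
All types have expected degree $d$, that is, $M\one=\one$. An eigenvalue $\lambda$ of largest modulus of $M$ on $\one^\perp$ satisfies $0<|\lambda|<1$.
\end{assumption}

The Kesten--Stigum condition reads $\eps>0$, and in that case we also use $\theta$ and $\gamma$, where
\begin{equation}\label{eq:param}
\eps=(q-1)d\lambda^2-1,\qquad \theta=(q-1)d\lambda,\qquad \gamma=1+\frac{1+(q-2)\lambda}{\eps}.
\end{equation}
We approach the threshold by varying $d$, with $\pi$ and $W$ fixed.

\begin{definition}[Galton--Watson hypertree]
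Start from a root $o$. Each vertex has $\Poi(d)$ child hyperedges. If the vertex has type $i$, the $q-1$ children in each such hyperedge receive the types $\underline j$ with probability $W(i,\underline j)\pi_{\underline j}$, independently across hyperedges. We write $\P_i$ for the law with root type $i$, and $\P=\sum_i\pi_i\P_i$.
\end{definition}

Let $X^{(R)}$ be the posterior law of $\sigma(o)$, given the hypertree and all types at depth at least $R$. It depends only on the first $R$ generations and the types at depth $R$. It is a backward martingale, so it has a limit $X$. The information that reaches the root is measured by
\[
\chi=\E\sum_i\frac{(X(i)-\pi_i)^2}{\pi_i}.
\]

\subsection{Non-backtracking operator and overlap}

The non-backtracking matrix $B$ is indexed by the pairs $x\to e$, where $e$ is a hyperedge and $x\in e$. Its entry at $(x\to e,\,y\to f)$ is $1$ if $y\in e\setminus\{x\}$ and $f\neq e$, and is $0$ otherwise.

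An \emph{estimator} is a possibly randomized map from $G$ to a labeling $\hat\sigma:[n]\to[r]$. It may depend on the model parameters. Its overlap is
\[
\ov(\sigma,\hat\sigma)=\max_{\mathfrak p\in\mathfrak S_r}\frac1n\,\#\{x:\mathfrak p(\sigma(x))=\hat\sigma(x)\}.
\]
Let $\adv(\eps)$ be the supremum of the $\alpha$ for which some estimator has overlap at least $\pi_1+\alpha$ with high probability. Weak reconstruction in the sense of \cite{SZ} is possible exactly when $\adv(\eps)>0$. Finally, set
\[
\Lambda(y)=y^{-1/2}\,|\lambda|^{-\log^*(1/y)},
\]
where $\log^*z$ is the number of applications of $\log$ needed to bring $z$ to a value at most $1$.

\section{Main results}

\subsection{Spectral reconstruction with arbitrary community sizes}

We say that $\pi$ has \emph{distinct subset sums} if $I\mapsto\sum_{i\in I}\pi_i$ is injective. This excludes only finitely many hyperplanes, and it holds for any two communities of different sizes.

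\begin{theorem}[Weak reconstruction]\label{thm:alg}
For every $\bar\eps>0$, there is a constant $C=C(q,\pi,W,\bar\eps)$ such that the following holds for $0<\eps\le\bar\eps$.
\begin{enumerate}
\item With high probability, one of the two outputs $\hat\sigma^+,\hat\sigma^-$ of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:win}
\ov(\sigma,\hat\sigma)\ge\pi_1+e^{-C\Lambda(\eps)}.
\end{equation}
\item If $\pi$ has distinct subset sums, then a polynomial-time rule selects an output that satisfies \eqref{eq:win} with high probability.
\end{enumerate}
\end{theorem}

The algorithm looks for vertices with a prescribed, very rare neighborhood. Let $t=\delta\sqrt\eps$, where $\delta>0$ is a small constant fixed in Section~\ref{sec:tower}. Define
\[
D_1=\lceil\log(1/t)\rceil,\qquad D_{h+1}=\lceil\log D_h\rceil,
\]
stopping at the first term below $2/|\lambda|$, which we call $D_{k+1}$. For $0\le h\le k+1$, put
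\begin{equation}\label{eq:ah}
a_h=t\prod_{g=h}^k\big((q-1)|\lambda|D_g\big),
\end{equation}
where $D_0$ is the least integer that makes $a_0\ge4\log(2/\pi_r)$. The \emph{tower} is the rooted hypertree of depth $k+1$ in which every vertex at depth $h\le k$ has exactly $D_h$ child hyperedges.

\begin{algorithm}
\caption{Reconstruction from towers}\label{alg}
\begin{algorithmic}[1]
\State Compute an eigenvector of $B$ for the eigenvalue closest to $\theta$. Let $\xi$ be the longer of its real and imaginary parts, scaled so that $\|\xi\|_2^2=(\gamma-1)n$.
\State Independently mark each pair $(y,e)$ with $y\in e$. The mark is $+$ with probability
\[
\frac12+\frac12\sin\Big(t\sum_{f\ni y,\ f\neq e}\xi(y\to f)\Big),
\]
and $-$ otherwise.
\State For $\omega\in\{+,-\}$, let $V^\omega$ be the set of vertices whose depth-$(k+1)$ neighborhood is the tower, with the mark $\omega$ on every pair formed by a leaf and its parent hyperedge.
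\State Output $\hat\sigma^\omega$, equal to $2$ on $V^\omega$ and to $1$ elsewhere.
\end{algorithmic}
\end{algorithm}

Choosing $\omega$ by a coin flip succeeds with probability at least $1/2-o(1)$ for every $\pi$. In general nothing better is possible, however far the model is above the threshold.

\begin{proposition}[Two candidates can be necessary]\label{prop:two}
Take an HSBM with two equal communities whose kernel is invariant under exchanging them. Split the second community into $m>2e^d$ equal communities, without changing any connection probability. Then for every estimator and every $\alpha>0$,
\[
\limsup_{n\to\infty}\P\big(\ov(\sigma,\hat\sigma)\ge\pi_1+\alpha\big)\le\frac12.
\]
\end{proposition}

The splitting changes neither $\lambda$ nor $\eps$.

\subsection{Lower bounds for all estimators}

Our first lower bound holds for any number of communities. It converts a bound on the information $\chi$ into a much smaller bound on the margin.

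\begin{theorem}[From information to overlap]\label{thm:tail}
Assume that $W>0$ and $\pi_1>\pi_2$. There are $c,\chi_0>0$, depending only on $q,\pi,W$, with the following property. If $\eps\le1$, $0<\bar\chi\le\chi_0$ and $\chi\le\bar\chi$, then every estimator satisfies, with high probability,
\[
\ov(\sigma,\hat\sigma)\le\pi_1+e^{-c\Lambda(\bar\chi)}.
\]
\end{theorem}

This matches Theorem~\ref{thm:alg} whenever $\chi=O(\eps)$, and we verify that condition in a family of two-community models. For $r=2$, put $b=\sqrt{\pi_1/\pi_2}$ and $\phi=(-1/b,\,b)$. Then $M_{ij}=\pi_j(1+\lambda\phi(i)\phi(j))$. For $\lambda>0$, define
\[
W_\star(i_1,\dots,i_q)=\sum_{l=1}^2\pi_l\prod_{a=1}^q\big(1+\sqrt\lambda\,\phi(l)\phi(i_a)\big).
\]
Under this kernel, each hyperedge has a hidden type $l$. Each member copies $l$ with probability $\sqrt\lambda$, and otherwise draws its type from $\pi$.

\begin{theorem}[Optimal margin]\label{thm:sharp}
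Let $r=2$ and $\pi_1>\pi_2$. Assume one of the following:
\begin{enumerate}
\item[(a)] $q=2$ and $\pi_1/\pi_2<2/(1+|\lambda|)$;
\item[(b)] $q\ge3$, $\lambda>0$, $\pi_1/\pi_2<2/(1+\sqrt\lambda)$, and $\|W-W_\star\|_\infty\le\zeta$, where $\zeta=\zeta(q,\pi,\lambda)>0$ is a sufficiently small constant.
\end{enumerate}
Then there are $c,C,\eps_0>0$, depending only on $q,\pi,W$, such that
\[
e^{-C\Lambda(\eps)}\le\adv(\eps)\le e^{-c\Lambda(\eps)}\qquad\text{for }0<\eps\le\eps_0.
\]
The margin on the left is attained in polynomial time.
\end{theorem}

\subsection{Discussion}

\paragraph{Equal and unequal sizes}
The margin in \cite[Theorem 3]{SZ} is $1/(8r\gamma)$, which has order $\eps$. Theorem~\ref{thm:sharp} allows $\pi_1/\pi_2$ to be any fixed rational number slightly above $1$. So no guarantee polynomial in $\eps$ extends to general sizes. In these models, the best achievable overlap leaves its trivial value with an essential singularity.

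\paragraph{Scope of the lower bound}
We prove matching bounds only under (a) or (b), and we do not match the constants $c$ and $C$. Some restriction is to be expected. In strongly unbalanced graphs, information about the types can persist below the threshold \cite{NN,CLM}, and then $\chi$ does not vanish with $\eps$.

\subsection{Proof overview and technical novelties}

Section~\ref{sec:prelim} collects what we use from \cite{SZ}. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}. Refining a global estimator by a local computation is an idea from \cite{MNS16}, and two ingredients are added here. First, rounding with a sine gives marks of bias $\sqrt\eps$, whereas the truncation in \cite{SZ} is shown to give bias $\eps$.

The second ingredient is the tower. A mark at depth $k$ carries evidence of order $\sqrt\eps\,|\lambda|^k$, so we need $N\asymp\eps^{-1/2}|\lambda|^{-k}$ agreeing marks. A vertex of degree $D$ costs $D\log D$ in log-probability. This cost is negligible if its children have degree $\log D$. After $\log^*(1/\eps)$ generations, the total cost is $O(N)$.

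Section~\ref{sec:tail} shows that no other configuration is cheaper by more than a constant factor. The reduction to a tree follows \cite{MNS15,GPo}, adapted to fixed community sizes. We then bound the exponential moments of the log-likelihood ratio. The main tool is a subadditive gauge that combines the linear contraction near zero with a weaker global contraction. Tower growth also produces an iterated logarithm in \cite{HWX}, where it counts iterations of belief propagation.

Section~\ref{sec:sharp} proves that $\chi=O(\eps)$, using the merging argument of Borgs, Chayes, Mossel and Roch \cite{BCMR}. Proposition~\ref{prop:two} is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

The constants $c,C>0$ may change from line to line. They depend on $q,\pi,W,\bar\eps$ and never on $\eps$. In Sections~\ref{sec:tail} and~\ref{sec:sharp}, we take $\bar\eps=1$.

The depth-$R$ neighborhood of $x$ consists of the hyperedges that contain a vertex at distance less than $R$ from $x$. We use the standard local convergence of the HSBM; see \cite[Propositions 3 and 7]{SZ}. For fixed $R$ and $m$, the typed depth-$R$ neighborhoods of $m$ random vertices are disjoint with high probability. Their joint law converges in total variation to that of $m$ independent Galton--Watson hypertrees cut at depth $R$. In particular, averages of bounded local functionals converge in probability.

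\subsection{The recursion for log-likelihoods}

For a vector $L$ indexed by $[r]$, let $\|L\|$ be its standard deviation under $\pi$. For real $L$, let $\osc L=\max L-\min L$. Both ignore additive constants, and
\[
\|L\|\le\osc L\le2\pi_r^{-1/2}\|L\|,\qquad \|ML\|\le|\lambda|\,\|L\|.
\]
Log-likelihood vectors pass through a hyperedge by the map
\[
F(L_1,\dots,L_{q-1})(i)=\log\sum_{\underline j}W(i,\underline j)\pi_{\underline j}\exp\Big(\sum_aL_a(j_a)\Big).
\]

\begin{lemma}\label{lem:F}
We have $\|F(L_1,\dots,L_{q-1})-\sum_aML_a\|\le C\sum_a\|L_a\|^2$. If $W>0$, then also
\[
\osc F(L_1,\dots,L_{q-1})\le\rho\sum_a\osc L_a,\qquad\text{where }\rho=1-\Big(\frac{\min W}{\max W}\Big)^2.
\]
\end{lemma}

\begin{proof}
Let $S(\underline j)=\sum_aL_a(j_a)$, and let $\mu_{i,s}$ be the law proportional to $W(i,\underline j)\pi_{\underline j}e^{sS(\underline j)}$. The function $s\mapsto F(sL_1,\dots,sL_{q-1})(i)$ vanishes at $0$. Its first two derivatives are the mean and variance of $S$ under $\mu_{i,s}$. The mean at $s=0$ is $\sum_a(ML_a)(i)$, and the variance is at most $(\sum_a\osc L_a)^2$. This proves the first claim.

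If $W>0$, then $\mu_{i,s}\ge(1-\rho)\mu_{i',s}$ for all $i,i'$. The corresponding means differ by at most $\rho\sum_a\osc L_a$. Integrating over $s\in[0,1]$ proves the second claim.
\end{proof}

\subsection{Local structure of the eigenvector}

Let $\eps>0$, and let $\phi$ be a real vector with $M\phi=\lambda\phi$ and $\|\phi\|=1$. By \cite[Propositions 4 and 5, Lemma 22]{SZ}, the limit
\[
Z=\lim_{s\to\infty}\theta^{-s}\sum_{y\text{ at depth }s}\phi(\sigma(y))
\]
exists in $L^2$ on the hypertree, with $\E_iZ=\phi(i)$ and $\E Z^2=\gamma\le C/\eps$. Let $Z_y$ be the same limit for the subtree of $y$. Then $\theta Z$ is the sum of $Z_y$ over the children of the root.

On $G$, define $\xi_s^\phi(x\to e)=\theta^{-s}\sum\phi(\sigma(x_s))$. The sum is over the non-backtracking walks $(x,e,x_1,e_2,\dots,e_s,x_s)$.

\begin{proposition}[\cite{SZ}]\label{prop:SZ}
Let $\xi$ be as in Algorithm~\ref{alg}. There is a random real $\phi$ with $M\phi=\lambda\phi$ and $\|\phi\|=1$ such that the following holds. For every $\eta>0$ and every sufficiently large fixed $s$, we have $\|\xi-\xi_s^\phi\|_2\le\eta\sqrt n$ with high probability.
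\end{proposition}

This combines three estimates from \cite{SZ}, which hold with high probability for some $\ell$ of order $\log n$:
\begin{itemize}
\item a unit eigenvector for an eigenvalue near $\theta$ is within $o(1)$ of the span of the vectors $\xi_\ell^\phi$ (proof of their Theorem 2);
\item $\|\xi_\ell^\phi\|_2^2=(\gamma-1+o(1))\,n\|\phi\|^2$ on the eigenspace (their Proposition 1);
\item $\|\xi_{s+1}^\phi-\xi_s^\phi\|_2=O((1+\eps)^{-s/2}\sqrt n)$ uniformly in $s<\ell$ (their Lemma 23).
\end{itemize}

\section{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

We first work on the hypertree, with a fixed unit eigenvector $\phi$. All bounds are uniform in $\phi$. Given the typed hypertree, mark each vertex $y$ independently, using $+$ with probability $\frac12+\frac12\sin(tZ_y)$.

\subsection{Bias of the marks}

\begin{lemma}\label{lem:sine}
Let $p(j)=\frac12+\frac12\E_j\sin(tZ)$. If $\delta$ is small enough, then $1/4\le p\le3/4$ and
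\[
\|\log p-t\phi\|\le C\delta t,
\]
with $C$ independent of $\delta$. The same holds with $1-p$ and $-\phi$ in place of $p$ and $\phi$.
\end{lemma}

\begin{proof}
Let $g_s(j)=\E_je^{\mathrm isZ}$ for real $s$. The bound on $\E Z^2$ gives
\begin{equation}\label{eq:g}
\|g_s-\one\|_\infty\le C|s|/\sqrt\eps.
\end{equation}
The branching property gives $g_{\theta s}=\Gamma(g_s)$, where
\[
\Gamma(g)(j)=\exp\Big(d\sum_{\underline l}W(j,\underline l)\pi_{\underline l}\prod_ag(l_a)-d\Big).
\]
The map $\Gamma$ sends constant vectors to constant vectors. Its derivative equals $(q-1)dM$ at $\one$ and is Lipschitz on $\{\|g\|_\infty\le1\}$. Comparing $g$ with the constant vector of the same mean, we obtain on this set
\[
\|\Gamma(g)-(q-1)dMg\|\le C\|g-\one\|_\infty\,\|g\|.
\]
Put $w_s=g_s/(\mathrm is)$. By \eqref{eq:g},
\[
\|w_{\theta s}-\lambda^{-1}Mw_s\|\le C|s|\,\eps^{-1/2}\|w_s\|.
\]
The operator $\lambda^{-1}M$ fixes $\phi$ and does not increase $\|\cdot\|$. Hence
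\[
1+\|w_{\theta s}-\phi\|\le\big(1+\|w_s-\phi\|\big)\big(1+C|s|\,\eps^{-1/2}\big).
\]
Apply this with $s=t\theta^{-h}$ for all $h\ge1$. We have $\|w_s-\phi\|\to0$ as $s\to0$, and $|\theta|\ge1/|\lambda|>1$. It follows that $\|w_t-\phi\|\le e^{C\delta}-1$.

Since $2p-1$ is the imaginary part of $g_t$, we get $\|(2p-1)-t\phi\|\le C\delta t$. Also $\|2p-1\|_\infty\le C\delta$ by \eqref{eq:g}. Therefore $\log p(j)-\log p(j')=(1+O(\delta))(2p(j)-2p(j'))$, which proves the bound. Replacing $\phi$ by $-\phi$ replaces $p$ by $1-p$.
\end{proof}

\subsection{Likelihood of a tower}\label{sec:tower}

Let $E^\omega$ be the event that the first $k+1$ generations form the tower and that all vertices at depth $k+1$ have the mark $\omega$. Let $\mathsf s$ be the sign of $\lambda$. Call $\omega$ \emph{good} if
\begin{equation}\label{eq:good}
\omega\,\mathsf s^{k+1}\big(\phi(j)-\phi(1)\big)\ge\tfrac12\qquad\text{for some }j.
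\end{equation}
Since $\|\phi\|=1$, we have $\max_j|\phi(j)-\phi(1)|\ge1$. So at least one sign is good.

\begin{lemma}\label{lem:tower}
Fix $\delta$ small enough. If $\omega$ and $j$ satisfy \eqref{eq:good}, then
\[
\pi_j\P_j(E^\omega)-\pi_1\P_1(E^\omega)\ge e^{-C\Lambda(\eps)}.
\]
\end{lemma}

\begin{proof}
After replacing $\phi$ by $-\phi$ if necessary, we may assume $\omega=+$.

\emph{Height of the tower.} If $D_h\le y+2$ with $y\ge2$, then $D_{h+1}\le\log y+2$. The sequence $D_1,D_2,\dots$ is strictly decreasing, so $k\le\log^*(1/t)+C$. Each factor in \eqref{eq:ah} with $g\ge1$ is at least $2$. For small $\delta$, it follows that
\begin{equation}\label{eq:suma}
\sum_{h=1}^{k+1}a_h\le2a_1\le2t\,(qD_1)^k\le\sqrt t.
\end{equation}

\emph{Likelihood ratio.} Let $L_h(i)$ be the log-probability that a vertex of type $i$ at depth $h$ has the subtree and leaf marks required by $E^+$. Then $L_{k+1}=\log p$. Up to an additive constant,
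\[
L_h=D_h\,F(L_{h+1},\dots,L_{h+1}).
\]
Put $v_h=L_h/(\mathsf s^{k+1-h}a_h)$. Lemma~\ref{lem:F} gives
\[
\|v_h-\phi\|\le\|v_{h+1}-\phi\|+Ca_{h+1}\|v_{h+1}\|^2.
\]
By Lemma~\ref{lem:sine}, \eqref{eq:suma} and downward induction, $\|v_h-\phi\|\le C\delta+C\sqrt t\le C\sqrt\delta$ for all $h$. None of these constants depends on $\delta$. We now fix $\delta$ so small that
\begin{equation}\label{eq:vh}
\osc(v_h-\phi)\le1/8\qquad\text{for all }h.
\end{equation}
Then \eqref{eq:good} implies $L_0(j)-L_0(1)\ge a_0/4\ge\log(2/\pi_r)$. Hence $\pi_j\P_j(E^+)\ge2\P_1(E^+)$, and the difference in the statement is at least $\P_1(E^+)$.

\emph{Probability of the event.} The tower has $N_h=\prod_{g<h}(q-1)D_g$ vertices at depth $h$. By the minimality of $D_0$, we have $a_0\le C$ and $D_0\le C/t$. The number of leaves therefore satisfies
\[
N_{k+1}=\frac{a_0}{t|\lambda|^{k+1}}\le C\Lambda(\eps).
\]
Now $p\ge1/4$, and $-\log\P(\Poi(d)=D)\le CD(1+\log D)$ for $D\ge1$. Thus
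\[
-\log\P_1(E^+)\le N_{k+1}\log4+C\sum_{h=0}^kN_{h+1}(1+\log D_h).
\]
For $0\le h<k$, we have $1+\log D_h\le CD_{h+1}$, so the $h$-th term is at most $CN_{h+2}$. The last term is at most $CN_{k+1}$, because $\log D_k<2/|\lambda|$. From $h=1$ on, the numbers $N_h$ at least double at each step. The total is thus at most $CN_{k+1}$.
\end{proof}

\subsection{From the hypertree to the hypergraph}

Suppose the depth-$R$ neighborhood of $x$ in $G$ is a hypertree. Give each of its non-root vertices $y$ the mark of $(y,e)$, where $e$ is the parent hyperedge of $y$.

\begin{lemma}\label{lem:transfer}
Let $E$ be an event determined by the first $R$ generations and their non-root marks. With $\phi$ as in Proposition~\ref{prop:SZ},
\[
\frac1n\#\{x:\sigma(x)=i,\ E\text{ holds at }x\}-\pi_i\P_i(E)\longrightarrow0\qquad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Generate the marks from independent uniform variables, and fix $\eta>0$. Take $s$ large, and take a sufficiently fine finite net of unit eigenvectors. With high probability, some $\phi'$ in the net satisfies $\|\phi-\phi'\|\le\eta$ and $\|\xi-\xi_s^{\phi'}\|_2\le\eta\sqrt n$.

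With $\xi_s^{\phi'}$ in place of $\xi$, the proportion in the statement is an average of bounded local functionals. It converges to its hypertree value for each of the finitely many $\phi'$. By the $L^2$ convergence defining $Z$, this value is within $o_\eta(1)$ of $\pi_i\P_i(E)$.

At most $\eta n$ entries of $\xi-\xi_s^{\phi'}$ exceed $\sqrt\eta$ in modulus. Consider the vertices whose depth-$(2R+2)$ neighborhood has at most $K$ vertices. At most $K\eta n$ of them lie within distance $R$ of such an entry. For each of the others, the replacement changes a relevant mark with probability $O_K(\sqrt\eta)$. Let $\eta\to0$ and then $K\to\infty$.
\end{proof}

Take a good sign $\omega$ and a type $j$ as in \eqref{eq:good}; note that $j\neq1$. Choose a permutation that fixes $1$ and sends $j$ to $2$. Lemma~\ref{lem:transfer} gives, with high probability,
\[
\ov(\sigma,\hat\sigma^\omega)\ge\pi_1+\pi_j\P_j(E^\omega)-\pi_1\P_1(E^\omega)-o(1).
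\]
The first part of Theorem~\ref{thm:alg} follows from Lemma~\ref{lem:tower}.

\subsection{Choosing the sign}

Let $Y(x)$ count the hyperedges $e\ni x$ such that $(y,e)$ has the mark $+$ for all $y\in e\setminus\{x\}$. By Lemma~\ref{lem:transfer}, the empirical law of $Y$ is, with high probability, within $o(1)$ in total variation of
\[
\sum_i\pi_i\Poi(\nu(i)),\qquad\text{where }\nu=d\exp F(\log p,\dots,\log p)\in[4^{-q}d,\,d]^r.
\]
The generating function of this mixture determines the measure $\sum_i\pi_i\delta_{\nu(i)}$. If $\pi$ has distinct subset sums, the mass of each atom determines which types sit at that atom. So the map from $\nu$ to the mixture is a continuous injection on a compact set, and its inverse is uniformly continuous. Minimizing the distance to the empirical law over a grid of mesh $1/\log n$ therefore estimates $\nu$ consistently.

Up to an additive constant, $\log\nu=(q-1)\lambda t\,v_k$, with $v_k$ defined from $E^+$. By \eqref{eq:vh}, we obtain a vector $\hat v$ with $\osc(\hat v-\phi)\le1/4$ with high probability. Choose $(\omega,j)$ to maximize $\omega\,\mathsf s^{k+1}(\hat v(j)-\hat v(1))$. The maximum is at least $3/4$, so \eqref{eq:good} holds. This completes the proof of Theorem~\ref{thm:alg}.\qed

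\section{Proof of Theorem~\ref{thm:tail}}\label{sec:tail}

In this section, $W>0$.

\subsection{Local analysis}

\begin{lemma}\label{lem:tree}
For every estimator and every $\eta>0$, we have $\ov(\sigma,\hat\sigma)\le\E\max_iX(i)+4\eta$ with high probability.
\end{lemma}

\begin{proof}
Choose $R\ge1$ with $\E\max_iX^{(R)}(i)\le\E\max_iX(i)+\eta$. Sample independent uniform vertices $x_1,\dots,x_m$, and let $I$ be the set of vertices at distance less than $R$ from one of them. With high probability, their depth-$R$ neighborhoods are disjoint hypertrees. Let $\mathbb Q$ be the product of the hypertree posteriors of the types in $I$, given the types at depth $R$. Under $\mathbb Q$, the types $\sigma(x_a)$ are independent; call their laws $X_a$.

Condition on $G$, on $\hat\sigma$, on the sample and on the types outside $I$. This fixes the vector $\mathbf c$ of type counts in $I$. Write $y_e=dW(\sigma(e))/\binom n{q-1}$. The product of $1-y_e$ over all $q$-sets does not depend on $\sigma$, because the community sizes are fixed. So an assignment on $I$ with counts $\mathbf c$ has conditional probability proportional to
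\[
\prod_{e\in G,\ e\cap I\neq\emptyset}\frac{W(\sigma(e))}{1-y_e}.
\]
The prior weight $\prod_{y\in I}\pi_{\sigma(y)}$ is the same for all these assignments. The conditional law is therefore $(1+o(1))\,\mathbb Q(\,\cdot\mid\mathbf c)$.

Let $\mathcal B$ be the event that, for some permutation $\mathfrak p$,
\[
\frac1m\#\{a:\mathfrak p(\sigma(x_a))=\hat\sigma(x_a)\}>\frac1m\sum_a\max_iX_a(i)+\eta.
\]
Hoeffding's inequality gives $\mathbb Q(\mathcal B)\le r!\,e^{-2\eta^2m}$. By local convergence,
\[
\limsup_n\P(\mathcal B)\le\E\min\Big\{1,\frac{r!\,e^{-2\eta^2m}}{\mathbb Q(\mathbf c)}\Big\},
\]
where the expectation is over $m$ independent hypertrees. In that model, the counts have conditional law $\mathbb Q$. Hence $\E[1/\mathbb Q(\mathbf c)]\le\E(|I|+1)^r=O(m^r)$, and the bound tends to $0$ as $m\to\infty$.

Two further events have probability at least $1-O(e^{-2\eta^2m})-o(1)$. First, the sampled agreement is within $\eta$ of the true agreement for every $\mathfrak p$. Second, $\frac1m\sum_a\max_iX_a(i)\le\E\max_iX^{(R)}(i)+\eta$. Letting $m\to\infty$ proves the lemma.
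\end{proof}

\subsection{Tail of the log-likelihood ratio}

Put $L=\log(X/\pi)$, and let $L_y$ be the same vector for the subtree of $y$. Apply Bayes' rule at finite depth and pass to the limit. Up to an additive constant,
\begin{equation}\label{eq:BP}
L=\sum_{e\ni o}F\big((L_y)_{y\in e\setminus\{o\}}\big).
\end{equation}
Since $W>0$, the oscillation of $F$ is bounded. So $\osc L\le C\deg(o)$, and all exponential moments below are finite and continuous. Given the types of the children, the $L_y$ are independent, and each has the law of $L$ under $\P_{\sigma(y)}$.

\begin{lemma}\label{lem:base}
There is $c_0>0$ such that $s_0=c_0/\sqrt{\bar\chi}$ satisfies $\max_i\E_ie^{s_0\osc L}<2$.
\end{lemma}

\begin{proof}
Up to a constant, a summand of \eqref{eq:BP} equals $\log\sum_{\underline j}W(i,\underline j)\prod_aX_a(j_a)$, where the $X_a$ are the posteriors of the children given their own subtrees. This is a Lipschitz function of the $X_a$, and it vanishes when they all equal $\pi$. Under $\P$, each $X_a$ has the law of $X$. Hence $\max_i\E_i\osc L\le C\sqrt\chi$.

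Let $\Phi_0(s)=\max_i\E_ie^{s\osc L}$. By \eqref{eq:BP} and Lemma~\ref{lem:F},
\begin{equation}\label{eq:Phi0}
\log\Phi_0(s)\le d\big(\Phi_0(\rho s)^{q-1}-1\big).
\end{equation}
Choose a constant $\beta>0$ such that $d((1+2\beta)^{q-1}-1)<\log2$ whenever $\eps\le1$. Since $\rho<1$, we have $e^{\rho u}-1\le\beta(e^u-1)+Cu$ for all $u\ge0$.

Suppose that $\Phi_0(s)=2$ for some $s\le s_0$. Then $\Phi_0(\rho s)\le1+\beta+Cc_0\le1+2\beta$ if $c_0$ is small, which contradicts \eqref{eq:Phi0}. Since $\Phi_0(0)=1$, the lemma follows by continuity.
\end{proof}

We now extend the range of exponential moments by a factor $|\lambda|^{-\log^*s_0}$. Taking $\chi_0$ small makes $s_0$ as large as needed. Put $\eta=s_0^{-1/2}$ and $c_1=\sqrt{\pi_r}/4$, and define
\[
\cN(L)=\min\{\|L\|,\ \eta+c_1\osc L\}.
\]
Since $c_1\osc L\le\|L\|/2$, we have $c_1\osc L\le\cN(L)\le\osc L$. The function $\cN$ is subadditive. This is clear if both minima are attained by the first term. Otherwise, use the second term for the sum, together with $c_1\osc\le\cN$.

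Consider $F=F(L_1,\dots,L_{q-1})$, and distinguish two cases.
\begin{itemize}
\item Suppose $\cN(L_a)=\|L_a\|$ for every $a$. Then all $\|L_a\|\le2\eta$, and Lemma~\ref{lem:F} gives
\[
\cN(F)\le\bar\lambda\sum_a\cN(L_a),\qquad\text{where }\bar\lambda=|\lambda|+C\eta<1.
\]
\item Otherwise, some $a$ has $\cN(L_a)=\eta+c_1\osc L_a$ and $\osc L_a\ge\|L_a\|>\eta$. Lemma~\ref{lem:F} then gives
\[
\cN(F)\le\eta+c_1\rho\sum_a\osc L_a\le\sum_a\cN(L_a)-c_1(1-\rho)\eta.
\]
\end{itemize}
Let $\Phi(s)=\max_i\E_ie^{s\cN(L)}$. The two cases and \eqref{eq:BP} yield
\begin{equation}\label{eq:Phi}
\log\Phi(s)\le d\Big(\Phi(\bar\lambda s)^{q-1}+e^{-c\eta s}\,\Phi(s)^{q-1}-1\Big).
\end{equation}

If $X=\pi$ almost surely, Lemma~\ref{lem:tree} already proves the theorem. Otherwise $\Phi$ is increasing and unbounded, and $\Phi(s_0)<2$ by Lemma~\ref{lem:base}. Let $s_*>s_0$ solve $\Phi(s_*)=s_0$. For $s\in[s_0,s_*]$, the middle term in \eqref{eq:Phi} is at most $e^{-c\sqrt{s_0}}s_0^{q-1}\le1$. On this interval we therefore have
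\[
\Phi(s)\le f\big(\Phi(\bar\lambda s)\big),\qquad\text{where }f(y)=\exp(dy^{q-1}).
\]
Let $K$ be the least integer with $\bar\lambda^Ks_*\le s_0$. Iterating gives $s_0\le f^{\circ K}(2)$. For a large constant $C_0$, the function $\Theta(y)=(C_0y)^q$ satisfies $\Theta(f(y))\le\exp\Theta(y)$ for all $y\ge1$. Hence $\log^*s_0\le K+C$.

We have $\eta\log^*s_0\le1$ and $\log^*s_0\ge\log^*(1/\bar\chi)-1$. By the minimality of $K$,
\[
s_*\ge s_0\,\bar\lambda^{-(K-1)}\ge c\,s_0\,|\lambda|^{-\log^*s_0}\ge c\Lambda(\bar\chi).
\]
Finally, $\max_iX(i)>X(1)$ forces $\osc L\ge\log(\pi_1/\pi_2)$, and thus $\cN(L)\ge c$. By Markov's inequality,
\[
\E\max_iX(i)-\pi_1=\E\big[\max_iX(i)-X(1)\big]\le\Phi(s_*)\,e^{-cs_*}\le s_*e^{-cs_*}.
\]
Theorem~\ref{thm:tail} follows from Lemma~\ref{lem:tree}, after decreasing $c$.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

The left inequality is Theorem~\ref{thm:alg}. The kernel is positive under (a) or (b). By Theorem~\ref{thm:tail}, it remains to show that $\chi\le C\eps$.

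Put $\kappa=b-1/b$, so that $\phi^2=1+\kappa\phi$. Consider an observation $O$ of a type drawn from $\pi$. Its \emph{magnetization} is $u=\E[\phi\mid O]\in[-1/b,b]$, and its \emph{information} is $\E u^2$. We have $\E u=0$, and the posterior is $\pi_i(1+u\phi(i))$. Let $I_R$ be the information about the root in the first $R$ generations and the types at depth $R$. Then $I_R\to\chi$.

The next lemma is a form of the merging inequality of \cite{BCMR}. We include its proof because we need the quadratic term.

\begin{lemma}\label{lem:merge}
Let $O_1,O_2$ be independent given the type, with magnetizations $u_1,u_2$ and informations $J_1,J_2$. Suppose that $|u_2|\le\alpha b$ and that $\beta:=2-(1+\alpha)b^2>0$. Then the information $J$ of $(O_1,O_2)$ satisfies
\[
J\le J_1+J_2-\beta J_1J_2.
\]
Equivalently, $1-\beta J\ge(1-\beta J_1)(1-\beta J_2)$.
\end{lemma}

\begin{proof}
Take expectations under the product of the two marginal laws. Put $z=u_1u_2$ and $S=u_1+u_2+\kappa z$. The joint law has density $1+z$, and the joint magnetization is $u=S/(1+z)$. Since $u^2\le1+\kappa u$,
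\[
(1+z)u^2=(1-z)S^2+z^2(1+z)u^2\le(1-z)S^2+z^2(1+z+\kappa S).
\]
Expanding and using $\E u_1=\E u_2=0$, we get
\[
J\le J_1+J_2-\E\Big[z^2\big(1-(\kappa-u_1)(\kappa-u_2)\big)\Big].
\]
Here $|\kappa-u_1|\le b$ and $|\kappa-u_2|\le\kappa+\alpha b$. The product of these two bounds is $1-\beta$.
\end{proof}

Let $J_R$ be the information about the root supplied by one child hyperedge, when each of its $q-1$ subtrees is observed to depth $R$. Put $\alpha=|\lambda|$ in case (a) and $\alpha=\sqrt\lambda$ in case (b). In both cases, $\beta=2-(1+\alpha)b^2\in(0,1)$.

\paragraph{Case (a)}
An edge multiplies the magnetization by $\lambda$. So $J_R=\lambda^2I_R$, and the resulting magnetization is at most $\alpha b$ in modulus.

\paragraph{Case (b) with $W=W_\star$}
Insert the hidden type of the hyperedge between the parent and the children. Each of the two steps multiplies the magnetization by $\sqrt\lambda$. By Lemma~\ref{lem:merge}, the information about the hidden type is at most $(q-1)\lambda I_R$. Hence $J_R\le(q-1)\lambda^2I_R$, and the magnetization is again at most $\alpha b$ in modulus.

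\paragraph{Case (b) in general}
Let $u_1,\dots,u_{q-1}$ be independent copies of the depth-$R$ magnetization under the kernel $W$, and set
\[
h(i)=\sum_{\underline j}W(i,\underline j)\pi_{\underline j}\prod_a\big(1+u_a\phi(j_a)\big).
\]
The magnetization from the hyperedge is $\langle\phi,h\rangle_\pi/\langle\one,h\rangle_\pi$. By comparison with $W_\star$, its modulus is at most $(\alpha+C\zeta)b$. Also $J_R=\E\Psi_W(u_1,\dots,u_{q-1})$, where $\Psi_W=\langle\phi,h\rangle_\pi^2/\langle\one,h\rangle_\pi$. The argument for $W_\star$ applies to any observations of the children, so $\E\Psi_{W_\star}\le(q-1)\lambda^2I_R$.

On $[-1/b,b]^{q-1}$, all derivatives of $\Psi_W-\Psi_{W_\star}$ up to order $2q$ are $O(\zeta)$. The difference vanishes when at most one $u_a$ is nonzero, because the two kernels share the matrix $M$. Write the expectation over $u_a$ as evaluation at $u_a=0$ plus a remainder. Since $\E u_a=0$, the remainder is bounded by $I_R/2$ times the second derivative in $u_a$. After expanding over all $a$, only terms with at least two remainders survive. Thus
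\begin{equation}\label{eq:J}
J_R\le(q-1)\lambda^2I_R+C\zeta I_R^2,
\end{equation}
where $C$ depends only on $q,\pi,\lambda$.

\paragraph{Conclusion}
In case (a), \eqref{eq:J} holds with $\zeta=0$. For small $\zeta$, we can merge the hyperedges at the root one at a time, using Lemma~\ref{lem:merge} with $\beta/2$ in place of $\beta$. Their number is $\Poi(d)$ and is independent of the root type. Therefore
\[
1-\tfrac\beta2I_{R+1}\ge\exp\big(-\tfrac\beta2\,dJ_R\big).
\]
Let $R\to\infty$, and use \eqref{eq:J} together with $-\log(1-y)\ge y+y^2/2$. This gives
\[
\chi+\frac\beta4\chi^2\le(1+\eps)\chi+C\zeta\chi^2.
\]
If $C\zeta\le\beta/8$, then $\chi\le8\eps/\beta$. This proves Theorem~\ref{thm:sharp}.\qed

\begin{thebibliography}{99}
\bibitem{Abbe} E. Abbe. Community detection and stochastic block models: recent developments. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem{AS} E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.} 71, 2018.
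\bibitem{ACKZ} M. C. Angelini, F. Caltagirone, F. Krzakala and L. Zdeborov\'a. Spectral detection on sparse hypergraphs. \emph{Allerton}, 2015.
\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46, 2018.
\bibitem{BCMR} C. Borgs, J. Chayes, E. Mossel and S. Roch. The Kesten--Stigum reconstruction bound is tight for roughly symmetric binary channels. \emph{FOCS}, 2006.
\bibitem{CLM} F. Caltagirone, M. Lelarge and L. Miolane. Recovering asymmetric communities in the stochastic block model. arXiv:1610.03680.
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84, 2011.
\bibitem{FSZ} M. Fernandez V, L. Stephan and Y. Zhu. Achieving the Kesten--Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.
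\bibitem{Gu} Y. Gu. Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet. arXiv:2606.21699.
\bibitem{GPa} Y. Gu and A. Pandey. Community detection in the hypergraph stochastic block model and reconstruction on hypertrees. arXiv:2402.06856.
\bibitem{GPo} Y. Gu and Y. Polyanskiy. Weak recovery threshold for the hypergraph stochastic block model. arXiv:2303.14689.
\bibitem{HWX} B. Hajek, Y. Wu and J. Xu. Recovering a hidden community beyond the Kesten--Stigum threshold in $O(|E|\log^*|V|)$ time. arXiv:1510.02786.
\bibitem{Mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.
\bibitem{MNS15} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{MNS16} E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.} 26, 2016.
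\bibitem{MNS18} E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica} 38, 2018.
\bibitem{NN} J. Neeman and P. Netrapalli. Non-reconstructability in the stochastic block model. arXiv:1404.6304.
\bibitem{PZ} S. Pal and Y. Zhu. Community detection in the sparse hypergraph stochastic block model. \emph{Random Structures Algorithms} 59, 2021.
\bibitem{SZ} L. Stephan and Y. Zhu. Sparse random hypergraphs: Non-backtracking spectra and community detection. \emph{FOCS}, 2022. Numbering refers to the full version, arXiv:2203.07346.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:two}}\label{app}

Let $U$ be the large community and $U'$ its complement, so that $|U|=|U'|=n/2$. Given $G$, $U$ and $\hat\sigma$, the division of $U'$ into small communities is uniform. With high probability, each class $S$ of $\hat\sigma$ therefore meets each small community in $|S\cap U'|/m+o(n)$ vertices. If $S$ is the class matched with $U$, then
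\[
n\ov(\sigma,\hat\sigma)=\frac n2-|U\setminus S|+\frac{|U'\setminus S|}{m}+o(n).
\]
Outside an event of vanishing probability, an overlap of at least $1/2+\alpha$ thus implies the event
\[
\mathcal A(U):\qquad\text{some class $S$ of $\hat\sigma$ satisfies }|U'\setminus S|>m\,|U\setminus S|.
\]
The pairs $(G,U)$ and $(G,U')$ have the same law, so $\P(\mathcal A(U))=\P(\mathcal A(U'))$. It suffices to show that the two events occur together with probability $o(1)$.

Suppose both occur, with classes $S$ and $S'$. The two inequalities are incompatible for a single class, so $S$ and $S'$ are disjoint. Then
\[
|U\setminus S|<\frac n{2m}\qquad\text{and}\qquad|S\cap U'|\le|U'\setminus S'|<\frac n{2m}.
\]
So $S$ and $U$ differ in fewer than $n/m$ vertices.

With high probability, each of $U$ and $U'$ contains $(e^{-d}/2+o(1))n$ isolated vertices. Given $G$ and $\hat\sigma$, the types of the isolated vertices are exchangeable. Hence, with high probability, every class of $\hat\sigma$ differs from $U$ in at least $(e^{-d}/2-o(1))n$ vertices. This is incompatible with the previous bound, since $m>2e^d$.\qed

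\end{document}
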